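\documentclass[pre,10pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{The zero-overlap basin of dense associative memory of order $k\ge 6$\\ survives thermal noise for stretched-exponential times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the zero-overlap state of a dense associative memory has a basin of macroscopic width under Glauber dynamics, for interactions of order $k\ge6$ and $\alpha N^{k-1}$ random binary patterns. For every $\alpha>0$, a randomly corrupted pattern with fixed overlap $0<m_0\le c_k\alpha^{1/(2k-10)}$ does not double its overlap before time $\exp(N^a)$, for any $a<1/3$, except with probability exponentially small in $N$. The constant $c_k$ does not depend on the temperature. The result holds at every fixed positive temperature, however low, and under annealing through up to $N^{2/3}$ temperatures bounded away from zero. Conversely, at low temperature a cue with overlap above a constant times $\alpha^{1/(2k-2)}$ is retrieved to any fixed accuracy in a bounded number of sweeps. The two bounds bracket the width $\alpha^{1/(2k-4)}$ predicted by treating the crosstalk as independent Gaussian noise, an approximation that we do not make.
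\end{abstract}

\maketitle

Dense associative memories (DenseAMs) store patterns as low-energy states of a network whose neurons interact $k$ at a time. With $N$ binary neurons they hold of order $N^{k-1}$ patterns \cite{gardner,abbott,krotov}, against order $N$ for the Hopfield model \cite{hopfield}. A stored pattern is useful only if the dynamics can reach it from a damaged copy. One therefore wants to know the weakest cue from which a pattern is recalled, and whether waiting longer or adding noise can compensate for a weak cue.

Rigorous work has mostly concerned success. Stored patterns are surrounded by extensive energy barriers at small load \cite{newman}, and sufficiently good cues converge under suitable load conditions \cite{komlos,gaikwad}. Failure is understood mainly through reduced descriptions. With few patterns and $k>2$ there is an attractor at zero overlap, whose basin disappears as the temperature goes to zero \cite{rooke}. At extensive load, Sumedha and Singh \cite{source} replace the crosstalk by an independent Gaussian variable and obtain a one-dimensional landscape with fixed points
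\begin{equation}
m=\operatorname{erf}\big(m^{k-1}/\sqrt{2\alpha}\big).
\label{erf}
\end{equation}
For $k>2$ the solution $m=0$ is stable at every load, with a basin of width of order $\alpha^{1/(2k-4)}$ for small $\alpha$. They suggest that stochastic noise may help a cue that lies in this basin. Up to a rescaling of $\alpha$, Eq.~\eqref{erf} also follows from the generating functional for parallel dynamics once the retarded self-interaction is dropped \cite{mimura}.

It is not evident that the true dynamics has such a basin. The crosstalk is a quenched glassy landscape. The network starts far from equilibrium and releases an extensive amount of energy, while the target pulls on every neuron with a field of order one. Mean-field equations, and lower bounds for first-order methods \cite{cmw}, describe only a bounded number of sweeps. The same difficulty is known in tensor PCA, where an analogous threshold on the initial overlap is expected \cite{das}. There, free-energy wells give long confinement from Gibbs-distributed initial states \cite{bgj}, and confinement for polynomial times from a random initial state is known at high temperature \cite{khoury}. Both results concern vanishing overlaps. We know of no earlier bound that confines a cue of constant overlap for superpolynomial time in a DenseAM at extensive load and low temperature.

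In this paper we prove such a bound for $k\ge6$. The basin exists at every load, and our lower bound on its width does not depend on the temperature. Inside it, neither thermal noise nor annealing improves the cue appreciably for a stretched-exponential time. The proof needs no description of the glassy phase. We show that a successful trajectory is summarized by $o(N)$ of its points, and that along such a trajectory the target can be replaced by a comparatively small number of decoy patterns. The decoys are hard to distinguish from ordinary patterns. A network that had never stored the target would then learn too much about it, which is impossible.

We work on $\Omega=\{-1,1\}^N$, with $\ip{x}{y}=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\ip{x}{x}$ on $\mathbb R^N$. The $P=\lfloor\alpha N^{k-1}\rfloor$ patterns $\xi^\mu$ are independent and uniform on $\Omega$, and the energy is
\begin{equation}
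H(s)=-\frac{N}{k!}\sum_{\mu=1}^P\ip{\xi^\mu}{s}^k .
\label{H}
\end{equation}
Each neuron carries a rate-one clock, so time is measured in sweeps. When its clock rings, the neuron flips with probability $1/(1+e^{\beta\,\Delta H})$, where $\Delta H$ is the resulting change of energy. The target is $\xi=\xi^1$. The cue $s(0)$ agrees with $\xi$ independently at each site with probability $(1+m_0)/2$, and $m(t)=\ip{\xi}{s(t)}$. A \emph{schedule} is a deterministic piecewise constant function $\beta(t)$, which may depend on $N$. Its intervals of constancy are its \emph{stages}. Probabilities refer jointly to the patterns, the cue and the dynamics.

\begin{theorem}\label{main}
For every $k\ge6$ there is $c_k>0$ with the following property. Fix an integer $d$ with $3\le d\le k-3$, and fix $\alpha>0$, $0<\delta\le1$ and $0<m_0<1$ such that
\begin{equation}
m_0^{\,k-d-2}\le c_k\,\delta^2\sqrt\alpha .
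\label{cond}
\end{equation}
Fix $B>0$, $0\le b\le (k-6)/6$ and $0<a<1-(2+3b)/d$. Then for all large $N$, and for every schedule with at most $N^{2/d}$ stages and $0\le\beta(t)\le BN^b$,
\begin{equation}
\Pr\Big(\sup_{t\le \exp(N^a)}|m(t)|>(1+\delta)m_0\Big)\le e^{-\delta^2m_0^2N/100}.
\end{equation}
\end{theorem}

The statement in the abstract is the case $d=3$, $b=0$, $\delta=1$, with the constant renamed. Larger $d$ gives longer times for weaker cues. With $d=k-3$ and $b=0$, cues with $m_0\le c_k\delta^2\sqrt\alpha$ are confined for every $a<1-2/(k-3)$. For $k>6$ the temperature may vanish as a power of $N$. The next result shows that the failure is due to the cue, since the same network corrects stronger cues quickly.

\begin{proposition}\label{strong}
For every $k\ge6$ there is $C_k$ with the following property. Fix $\alpha,\beta>0$ and $0<\varepsilon,m_0<1$ with $m_0^{k-1}\ge C_k(\sqrt\alpha+1/\beta)/\varepsilon$. Then, with probability tending to one, the dynamics at inverse temperature $\beta$ reaches $m(t)\ge1-\varepsilon$ at some time $t\le2/\varepsilon$.
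\end{proposition}

We first develop two tools that apply to any cost function, and then specialize to Eq.~\eqref{H}. Constants written $C$ depend only on $k$ and may change from line to line. We write $\osc U=\max U-\min U$.

\medskip
{\it Response to a change of the landscape:}
Consider the dynamics with $\beta H$ replaced by an arbitrary function $U$ on $\Omega$. Let $\tau$ be an independent exponential time of mean $T\ge1$. For $D\subset\Omega$, let $Q_U^D(x,y)$ be the probability that the dynamics started at $x$ stays in $D$ until $\tau$ and is then at $y$. The matrix $Q_U=Q_U^\Omega$ is stochastic. The time $\tau$ exceeds $T$ with probability $1/e$, and from any given moment it precedes the next clock ring with probability $1/(NT+1)$. Hence
\begin{equation}
\Pr\nolimits_x(\text{reach $y$ by time $T$ without leaving $D$})\le 6NT\,Q^D_U(x,y).
\label{hit}
\end{equation}
The following lemma bounds the effect of a small change of $U$ in terms of the free energy available for dissipation, with no dependence on $T$. It is in the spirit of the response uncertainty relation for steady states \cite{rtur}. We prove the form that we need.

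\begin{lemma}\label{stab}
Let $0<\theta<1$ and $0\le\epsilon\le\theta/16$. Suppose that $U'-U$ is within $\epsilon$ of a constant on $D$ and on all neighbors of $D$. Put
\[
\Lambda=2+N+\osc U,\qquad \Gamma=(2/\theta)\exp(1+16\epsilon^2\Lambda/\theta).
\]
Then for every $x$ and every function $F\ge0$,
\begin{equation}
\sum_yQ_U^D(x,y)F(y)^{1-\theta}\le\Gamma\Big(\sum_yQ_{U'}(x,y)F(y)\Big)^{1-\theta}.
\label{renyi}
\end{equation}
\end{lemma}

\begin{proof}
We may take the constant to be zero, assume $x\in D$, and replace $D$ by the connected component of $x$. Fix a set $A$ that meets $D$. Interpolate linearly from $U$ to $U'$, and let a dot denote the derivative along the interpolation. At a point $V$ of the interpolation write $\pi=e^{-V}$, $p=Q_V^D(x,A)$ and $\ell=\ln(1/p)$.

Form an electrical network on $D$ and two sinks $\partial_0,\partial_1$. An edge $yz$ of the cube with $y\in D$ has conductance $c_{yz}=\pi(y)\pi(z)/(\pi(y)+\pi(z))$, and it is redirected to $\partial_0$ if $z\notin D$. Each $y\in D$ has one further edge, of conductance $\pi(y)/T$, which goes to $\partial_1$ if $y\in A$ and to $\partial_0$ otherwise. Every edge satisfies $|\dot c_e|\le\epsilon c_e$. Put $\cL f(y)=\sum_zc_{yz}(f_y-f_z)$.

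Let $h_y=Q^D_V(y,A)$, with $h=0$ at $\partial_0$ and $h=1$ at $\partial_1$. Let $g_y$ be the expected time spent at $y$ before absorption, starting from $x$, divided by $\pi(y)$, with $g=0$ at the sinks. On $D$ both functions are positive, $\cL h=0$ and $\cL g=\mathbf 1_x$. Moreover $p=h_x=\sum_yc_{y\partial_1}g_y$. Summation by parts gives, for every $f$,
\begin{equation}
\sum_{y\in D}g_y\,\cL f(y)=\sum_ec_e\nabla g\,\nabla f=f_x-pf_{\partial_1}-(1-p)f_{\partial_0}.
\label{parts}
\end{equation}
Differentiating $\cL h=0$ and taking $f=\dot h$ yields $\dot p=-\sum_e\dot c_e\nabla g\nabla h$. Taking $f=h$ yields $\sum_ec_e\nabla g\nabla h=0$. Therefore
\[
|\dot p|\le2\epsilon\sum_{e:\ \nabla g\nabla h<0}c_e|\nabla g\nabla h|.
\]
Edges to $\partial_0$ do not occur in this sum, and edges to $\partial_1$ contribute at most $p$. Orient each remaining edge $yz$ so that $g_y>g_z$ and $h_z>h_y$.

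Let $\Phi(s)=s\ln s$ and $\phi(s,t)=\Phi(s)-\Phi(t)-\Phi'(t)(s-t)\ge0$. For $s\ge t$ we have $\phi(s,t)\ge(s-t)^2/(2s)$. By Cauchy--Schwarz the remaining edges contribute at most $2\sqrt{I_1I_2}$, where
\[
I_1=\sum_{y\in D}\sum_zc_{yz}\,g_y\,\phi(h_z,h_y),\qquad
I_2=\sum_{z\in D}\sum_yc_{yz}\,h_z\,\phi(g_y,g_z).
\]
Since $\cL h=0$, Eq.~\eqref{parts} gives $I_1=-\sum_Dg\,\cL\Phi(h)=p\ell$. Since $\cL g=\mathbf 1_x$, summation by parts gives
\[
I_2=p\,\Phi'(g_x)-\sum_Dh\,\cL\Phi(g)=\sum_yc_{y\partial_1}g_y\Big(1+\ln\frac{g_x}{g_y}\Big).
\]
The weights $c_{y\partial_1}g_y/p$ sum to one. Also $g_x\le T/\pi(x)$ and $\sum_yc_{y\partial_1}\le\pi(D)/T$. Jensen's inequality now gives
\[
I_2\le p\big(1+\ell+\ln[\pi(D)/\pi(x)]\big)\le p(\ell+\Lambda).
\]
Consequently
\[
|\dot\ell|\le2\epsilon+4\epsilon\sqrt{\ell(\ell+\Lambda)}\le\tfrac\theta2\,\ell+1+16\epsilon^2\Lambda/\theta .
\]
Integrating, and using $e^{-\theta/2}\ge1-\theta/2$ and $Q^D_{U'}\le Q_{U'}$, we obtain for every set $A$
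\[
Q_U^D(x,A)\le(\theta\Gamma/2)\,Q_{U'}(x,A)^{1-\theta/2}.
\]
Apply this to $A=\{F^{1-\theta}>t\}$. With $\bar F=\sum_yQ_{U'}(x,y)F(y)$, Markov's inequality gives $Q_{U'}(x,A)\le\min(1,\bar Ft^{-1/(1-\theta)})$. The integral over $t>0$ of this bound, raised to the power $1-\theta/2$, is at most $(2/\theta)\bar F^{1-\theta}$. This proves Eq.~\eqref{renyi}.
\end{proof}

Equation~\eqref{renyi} is a bound on a R\'enyi divergence, and it composes as such bounds do in differential privacy \cite{mironov}. Suppose that it holds for $K$ pairs $(U_j,U_j')$ with a common $\Gamma$, and let $E\subset\Omega^K$. Starting from the indicator of $E$ and summing over $x_K,x_{K-1},\dots,x_1$ in turn, we get
\begin{equation}
\sum_{\vec x\in E}\prod_{j=1}^KQ^D_{U_j}(x_{j-1},x_j)\le\Gamma^K\Big(\sum_{\vec x\in E}\prod_{j=1}^KQ_{U'_j}(x_{j-1},x_j)\Big)^{1-\theta}.
\label{compose}
\end{equation}

\medskip
{\it Summary of a trajectory by few points:}
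The next lemma is deterministic. It uses the perceptron algorithm \cite{novikoff} as a compression scheme, in the sense of Ref.~\cite{lw}. For $v\in\mathbb R^N$ define the slab
\[
S_v=\{s\in\Omega:\ |\ip{\xi-v}{s}|\le3\eta\}.
\]

\begin{lemma}\label{summary}
Let $0<r<1$ and $\eta\ge4/\sqrt N$. Consider a path of single flips that starts with $|\ip\xi s|\le r$ and reaches $|\ip\xi s|>r+\eta$. Then there are an initial segment $\mathcal X$ of the path, a list of at most $2\eta^{-2}$ points $y_j\in\mathcal X$, and coefficients $\sigma_j\in\{0,\pm1\}$ such that:

(i) the vector $v=\eta\sum_j\sigma_jy_j$ satisfies $\|v\|\le2r$ and $\mathcal X\subset S_v$;

(ii) the projection of $\xi$ on the span of the $y_j$ has norm greater than $r$.
\end{lemma}

\begin{proof}
Say that $w$ \emph{fits} a set if $|\ip{\xi-w}{s}|\le\eta$ for all $s$ in it. No vector of norm at most $r$ fits a point with $|\ip\xi s|>r+\eta$. Let $\mathcal X$ be the shortest initial segment that no such vector fits. The first point $s$ is fitted by $\ip\xi ss$, so $\mathcal X$ has at least two points. Some $w$ with $\|w\|\le r$ fits all points of $\mathcal X$ but the last. Neighbors are at distance $2/\sqrt N$ and $\|\xi-w\|\le2$, so $|\ip{\xi-w}s|\le2\eta$ on all of $\mathcal X$.

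Start from $v=0$. While some $y\in\mathcal X$ has $|\ip{w-v}y|>\eta$, add $\pm\eta y$ to $v$, with the sign of $\ip{w-v}y$. Each step lowers $\|w-v\|^2$ by more than $\eta^2$. The procedure stops within $\eta^{-2}$ steps, with $\|w-v\|\le r$, and this gives (i).

Next start from $W=\{0\}$, and write $\Pi_W$ for the orthogonal projection on $W$. While $\Pi_W\xi$ fails to fit some $y\in\mathcal X$, enlarge $W$ by $y$. Each step raises $\|\Pi_W\xi\|^2\le1$ by more than $\eta^2$. Within $\eta^{-2}$ steps $\Pi_W\xi$ fits $\mathcal X$, so its norm exceeds $r$. Adding these points to the list with coefficient $0$ gives (ii).
\end{proof}

\medskip
{\it Replacing the target by decoy patterns:}
We now return to Eq.~\eqref{H}. The following bound controls sums over patterns.

\begin{lemma}\label{sums}
Let $\zeta^1,\dots,\zeta^n$ be i.i.d., with density at most $2$ relative to the uniform law on $\Omega$. Fix $s\in\Omega$ and $u\ge1$, and put $z_l=\sqrt N\ip{\zeta^l}s$. Then
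\[
\Pr\Big(\Big|\sum_l(z_l^k-\E z_l^k)\Big|>C(u\sqrt n+u^k)\Big)\le6ne^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
We may assume $ne^{-u^2/2}\le1$. Hoeffding's inequality gives $\Pr(|z_l|>t)\le4e^{-t^2/2}$. Put $y_l=z_l^k\mathbf 1\{|z_l|\le u\}$. Then $y_l=z_l^k$ for all $l$, except with probability $4ne^{-u^2/2}$. By Cauchy--Schwarz, $n|\E y_l-\E z_l^k|\le Cne^{-u^2/4}\le C\sqrt n$.

For $|t|\le u^{2-k}/4$ we have $|ty_l|\le z_l^2/4$, and a second-order expansion gives $\E e^{t(y_l-\E y_l)}\le e^{Ct^2}$. Chernoff's bound with $|t|=\min(u/\sqrt n,\,u^{2-k}/4)$ then shows that $|\sum_l(y_l-\E y_l)|\le C(u\sqrt n+u^k)$, except with probability $2e^{-u^2/2}$.
\end{proof}

Apply the lemma to the $P$ stored patterns with $u=2\sqrt N$, and take a union bound over $s$. For a constant $C_\alpha$ depending on $k$ and $\alpha$, and for large $N$,
\begin{equation}
\Pr(\osc H>C_\alpha N)\le e^{-N}.
\label{osc}
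\end{equation}

We next fix the scales used in the proof of Theorem~\ref{main}. There is nothing to prove unless $(1+\delta)m_0<1$, so we assume this and put
\[
r=(1+\delta/2)m_0,\qquad \rho=r^{k-d}/\sqrt\alpha,\qquad T=\exp(N^a).
\]
By Eq.~\eqref{cond}, $\rho\le(3/2)^kc_k\delta^2m_0^2$, and we take $c_k$ small enough that $\rho\le1$. The assumption on $a$ allows us to choose $\nu,\omega,\gamma$ with
\[
\frac{1+3b/2}{d}<\nu<\frac{1-a}2,\qquad \frac a2<\omega<\frac12-\nu,\qquad 0<\gamma<1-2\nu-2\omega .
\]
Put
\[
\eta=N^{-\nu},\qquad u=N^\omega,\qquad n=\lceil N^{k/2+\gamma}\rceil,\qquad M=P-1+n .
\]
The lower bound on $\nu$ gives $1-(d+1)\nu<-\nu-3b/2$. The bound $b\le(k-6)/6$ gives $1-k/4+\gamma/2+\omega<-\nu-3b/2$. Hence, for some $\kappa>0$,
\begin{equation}
N\eta^{d+1}+N^{1-k/2}u\sqrt n=o(\Delta),\qquad \Delta:=N^{-\nu-3b/2-\kappa}.
\label{Delta}
\end{equation}
Let $\cV=\{v\in\eta\mathbb Z^N:\|v\|\le2r\}$, so that $|\cV|\le N^N$ for large $N$. In the next two lemmas $\xi$ is fixed and $N$ is large, uniformly in $\xi$ and $v$. Norms $\|\cdot\|_q$ and densities of functions on $\Omega$ refer to the uniform law.

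\begin{lemma}\label{decoy}
There are functions $f_v$ on $\Omega$, for $v\in\cV$, which have mean zero and satisfy $|f_v|\le n$, $f_0=0$ and
\begin{equation}
\|f_v-f_{v'}\|_2\le CN^{k/2}r^{k-d-1}\|v-v'\|,
\label{lip}
\end{equation}
and which have the following property. Draw decoys $\zeta^1,\dots,\zeta^n$ independently with density $1+f_v/n$. Let $H'$ be the energy \eqref{H} of the list $\xi^2,\dots,\xi^P,\zeta^1,\dots,\zeta^n$. Then there is a constant $c_v$, determined by $\xi$ and $v$, such that for every $s$ in $S_v$ or adjacent to it,
\begin{equation}
\Pr\nolimits_\zeta\big(|H'(s)-H(s)-c_v|>\Delta\big)\le6ne^{-u^2/2}.
\label{close}
\end{equation}
\end{lemma}

\begin{proof}
Expand the contribution of the target around $v$ to order $d$:
\[
q_v(s)=\sum_{j=0}^d\binom kj\ip vs^{k-j}\ip{\xi-v}s^j .
\]
If $s$ is in $S_v$ or adjacent to it, then $|\ip{\xi-v}s|\le5\eta$, and so $|\ip\xi s^k-q_v(s)|\le C\eta^{d+1}$.

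By the inequalities of H\"older and Khintchine, a product of $k$ linear forms $\ip{w_i}{s}$ has $L^2$ norm at most $CN^{-k/2}\prod_i\|w_i\|$. Each term of $q_v$ has at least $k-d$ factors $\ip vs$. Replacing $v$ by $v'$ one factor at a time, we find
\[
\|q_v-q_{v'}\|_2\le CN^{-k/2}r^{k-d-1}\|v-v'\|,\qquad q_0=0 .
\]

For a set $I$ of sites write $s_I=\prod_{i\in I}s_i$. Then $\ip\zeta s^k=\sum_Ie_I\zeta_Is_I$, where $N^ke_I$ counts the $k$-tuples of sites in which exactly the sites of $I$ occur an odd number of times. Thus $e_I\ge N^{-k}$ whenever $e_I\ne0$. Since $q_v$ is a homogeneous polynomial of degree $k$, its expansion $q_v=\sum_I\hat q_v(I)s_I$ involves only such sets. Define
\[
\tilde f_v(\zeta)=\sum_{I\ne\emptyset,\ e_I\ne0}\frac{\hat q_v(I)}{e_I}\,\zeta_I .
\]
This function has mean zero and satisfies Eq.~\eqref{lip}, by Parseval's identity. For uniform $\zeta$,
\[
\E\big[\tilde f_v(\zeta)\ip\zeta s^k\big]=q_v(s)-\hat q_v(\emptyset).
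\]

Obtain $f_v$ by clipping $\tilde f_v$ to $[-n/2,n/2]$ and subtracting the mean. Both operations are contractions in $L^2$, so Eq.~\eqref{lip} is preserved. As $\tilde f_v$ has degree at most $k$, hypercontractivity \cite{odonnell} gives, for $q\ge2$,
\[
\|\tilde f_v\|_q\le(q-1)^{k/2}\|\tilde f_v\|_2\le C(q-1)^{k/2}N^{k/2}.
\]
Since $n\ge N^{k/2+\gamma}$, a large fixed $q$ gives $\|f_v-\tilde f_v\|_1\le2(2/n)^{q-1}\|\tilde f_v\|_q^q\le N^{-k}$. The decoys therefore satisfy, for every $s$,
\[
\Big|\E\sum_l\ip{\zeta^l}s^k-ne_\emptyset+\hat q_v(\emptyset)-q_v(s)\Big|\le N^{-k}.
\]

Now use $H'(s)-H(s)=\frac N{k!}\big(\ip\xi s^k-\sum_l\ip{\zeta^l}s^k\big)$ and Lemma~\ref{sums}. Except with probability $6ne^{-u^2/2}$, this difference is within
\[
C\big(N\eta^{d+1}+N^{1-k}+N^{1-k/2}u\sqrt n+N^{1-k/2}u^k\big)
\]
of $c_v=\frac N{k!}(\hat q_v(\emptyset)-ne_\emptyset)$. The second and fourth terms are at most $N\eta^k$, because $1\le u\le\sqrt N\eta$. Equation~\eqref{Delta} completes the proof.
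\end{proof}

The decoys are a vanishing fraction of all the patterns, and the next lemma bounds how much they reveal. The bound has to hold simultaneously for all $v$, because $v$ is selected by the dynamics.

\begin{lemma}\label{lr}
Let $\chi^1,\dots,\chi^M$ be independent uniform patterns, and let $L_v=\prod_l(1+f_v(\chi^l)/M)$. Then $\E\max_{v\in\cV}L_v^2\le e^{C\rho N}$.
\end{lemma}

\begin{proof}
We have $0\le L_v\le e^{X_v}$, where $X_v=M^{-1}\sum_lf_v(\chi^l)$ and $X_0=0$. Use $e^y\le1+y+y^2$ for $|y|\le1$, Eq.~\eqref{lip} and $M\ge\alpha N^{k-1}$. For $|t|\le M/(2n)$ these give
\begin{equation}
\E e^{t(X_v-X_{v'})}\le\exp\big(Ct^2N\rho^2\|v-v'\|^2/r^2\big).
\label{incr}
\end{equation}

We apply the standard chaining argument. Put $\cV_0=\{0\}$. For $j\ge1$, let $\cV_j$ be a maximal $2^{1-j}r$-separated subset of $\cV$. By comparison of volumes, $|\cV_j|\le2^{(j+2)N}$. Distinct points of $\cV$ are at distance at least $\eta/\sqrt N$, so $\cV_J=\cV$ for some $J$ with $2^J\le N$. Give each $v\in\cV_j$ a parent $v'\in\cV_{j-1}$ within distance $2^{2-j}r$, and put $Y_j=\max_{v\in\cV_j}(X_v-X_{v'})$. Then $\max_vX_v\le\sum_{j=1}^JY_j$.

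The weights $w_j=\rho2^{-j}$ have sum at most one. They satisfy $2/w_j\le2N/\rho\le M/(2n)$, because $k\ge6$ and $\gamma<1$. H\"older's inequality, a union bound and Eq.~\eqref{incr} give
\[
\ln\E e^{2\sum_jY_j}\le\sum_jw_j\ln\E e^{2Y_j/w_j}\le\sum_jw_j\big[(j+2)N+CN\big]\le C\rho N .\qedhere
\]
\end{proof}

\medskip
{\it Dense associative memory with a weak cue:}
We now prove Theorem~\ref{main}. Put
\[
K=\lceil3\eta^{-2}\rceil,\qquad\theta=1/\ln^2N,\qquad\epsilon=BN^b\Delta .
\]
We discard three events: $\osc H>C_\alpha N$; $|m(0)|>r$; and more than $2NT$ clock rings before time $T$. By Eq.~\eqref{osc} and standard tail bounds, their total probability is at most $2e^{-N/3}+2e^{-\delta^2m_0^2N/8}$. Until the last step we condition on $\xi$ and on $x_0=s(0)$.

\emph{Step 1: itineraries.} An itinerary consists of points $\vec x\in\Omega^K$ and flags $\iota\in\{0,1\}^K$. Its $j$th leg is assigned to stage number $1+\sum_{i<j}\iota_i$, whose inverse temperature we call $\beta_j$. We consider only flags for which these stages exist. Put $t_0=0$. If $\iota_j=1$, let $t_j$ be the end of the stage of leg $j$. If $\iota_j=0$, let $t_j$ be the first time $t\ge t_{j-1}$ with $s(t)=x_j$.

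We say that the trajectory \emph{follows} the itinerary inside a set $D$ if every leg $[t_{j-1},t_j]$ lies in the closure of its assigned stage, $s(t_j)=x_j$ for all $j$, $t_K\le T$, and $s(t)\in D$ for $t\le t_K$. By the strong Markov property and Eq.~\eqref{hit}, for fixed patterns and fixed $D$ this has probability at most
\begin{equation}
(6NT)^K\prod_{j=1}^KQ^D_{\beta_jH}(x_{j-1},x_j).
\label{follow}
\end{equation}

For $\sigma\in\{0,\pm1\}^K$ and $v\in\cV$ define
\[
E_{\sigma,v}=\Big\{\vec x:\ \eta\sum_j\sigma_jx_j=v\Big\},\qquad
G_\xi=\big\{\vec x:\ \|\Pi_{\operatorname{span}\vec x}\,\xi\|>r\big\}.
\]
Suppose that $|m(t)|$ exceeds $(1+\delta)m_0\ge r+\eta$ by time $T$. Order the points of Lemma~\ref{summary} by their first visits. Insert, with coefficient $0$, the states at the ends of the stages that finish before the last of these visits. There are at most $N^{2/d}\le\eta^{-2}$ of them. Pad the list to length $K$ by repeating its last point with coefficient $0$. Then, for some $\iota,\sigma,v$, the trajectory follows an itinerary $(\vec x,\iota)$ inside $S_v$ with $\vec x\in E_{\sigma,v}\cap G_\xi$.

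There are at most $6^K=e^{o(N)}$ choices of $(\iota,\sigma)$, so we fix one. Let $\mathcal A_v$ be the event that such an itinerary is followed inside $S_v$ and that none of the three discarded events occurs.

\emph{Step 2: removing the target.} Fix $v$, and fix the patterns, with $\osc H\le C_\alpha N$. Draw the decoys of Lemma~\ref{decoy} independently of the trajectory. Let $D$ be the set of $s$ such that $|H'-H-c_v|\le\Delta$ at $s$ and at all its neighbors. This set depends on the decoys but not on the trajectory.

On $\mathcal A_v$ the trajectory visits at most $2NT+1$ points of $S_v$. By Eq.~\eqref{close}, the probability over the decoys that one of them lies outside $D$ is at most $(2NT+1)(N+1)6ne^{-u^2/2}$. This is less than $1/2$, because $2\omega>a$. Equation~\eqref{follow} therefore gives
\[
\Pr(\mathcal A_v\mid\text{patterns},x_0)\le2(6NT)^K\,\E_\zeta\sum_{\vec x\in E_{\sigma,v}\cap G_\xi}\ \prod_jQ^D_{\beta_jH}(x_{j-1},x_j).
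\]
Apply Eq.~\eqref{compose} with $U_j=\beta_jH$ and $U_j'=\beta_jH'$. Here $\epsilon\le\theta/16$ and $\Lambda=O(N^{1+b})$, so
\[
K\epsilon^2\Lambda/\theta=O(N^{1-2\kappa}\ln^2N),\qquad K\ln(6NT)=O(N^{2\nu+a}).
\]
Both quantities are $o(N)$, and so is $K\ln(2e/\theta)$. The last probability is thus at most $e^{o(N)}\E_\zeta\Psi_v^{1-\theta}$, where
\[
\Psi_v=\sum_{\vec x\in E_{\sigma,v}\cap G_\xi}\ \prod_jQ_{\beta_jH'}(x_{j-1},x_j).
\]
Now average over $\xi^2,\dots,\xi^P$ and sum over $v$. By Jensen's and H\"older's inequalities, and since $|\cV|^\theta=e^{o(N)}$,
\begin{equation}
\sum_v\Pr(\mathcal A_v\mid\xi,x_0)\le e^{o(N)}\Big(\sum_v\E\Psi_v\Big)^{1-\theta}.
\label{step2}
\end{equation}
All the $o(N)$ terms are uniform in $\xi$, $x_0$ and the schedule.

\emph{Step 3: hiding the decoys.} The quantity $\Psi_v$ is a nonnegative symmetric function of the $M$ patterns that define $H'$. Suppose instead that each of $M$ patterns is independently a decoy with probability $n/M$, and is uniform otherwise. These patterns are i.i.d.\ with density $1+f_v/M$. The number of decoys equals its mode $n$ with probability at least $1/(M+1)$. Hence
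\[
\E\Psi_v\le(M+1)\,\E_\chi\big[L_v\Psi_v(\chi)\big],
\]
where $\chi$ is a list of $M$ uniform patterns, the same for every $v$.

For fixed $\sigma$ the sets $E_{\sigma,v}$ are disjoint. Thus $\sum_v\Psi_v(\chi)\le\Psi(\chi)\le1$, where $\Psi(\chi)$ is the probability that the $K$-step Markov chain with kernels $Q_{\beta_jH'}$, built from $\chi$ and started at $x_0$, produces a list in $G_\xi$. Cauchy--Schwarz and Lemma~\ref{lr} give
\begin{equation}
\sum_v\E\Psi_v\le(M+1)\,e^{C\rho N}\,\big(\E_\chi\Psi(\chi)\big)^{1/2}.
\label{step3}
\end{equation}

\emph{Step 4: a network without the target.} Finally we average over $\xi$ and $x_0$. Given $x_0$, the chain just described is independent of $\xi$, and the coordinates of $\xi$ are independent with means $m_0(x_0)_i$. Let $W$ be the span of the $K$ points of the chain.

If $\|\Pi_W\xi\|>r$, then $\|\Pi_W(\xi-m_0x_0)\|>\delta m_0/2$. The unit sphere of $W$ has a $1/2$-net of at most $5^K$ points, and one of these points $w$ then satisfies $\ip{\xi-m_0x_0}w>\delta m_0/4$. Hoeffding's inequality gives
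\[
\E_{\xi,x_0}\E_\chi\Psi(\chi)\le5^Ke^{-\delta^2m_0^2N/32}.
\]
Combine this with Eqs.~\eqref{step2} and \eqref{step3}, using Jensen's inequality once more, and sum over $(\iota,\sigma)$. Outside the discarded events, the probability in Theorem~\ref{main} is at most
\[
\exp\big[C\rho N-\delta^2m_0^2N/64+o(N)\big].
\]
Since $\rho\le(3/2)^kc_k\delta^2m_0^2$, we can choose $c_k$ so that $C\rho\le\delta^2m_0^2/200$. As $1/64-1/200>1/100$, the theorem follows. \qed

\medskip
{\it Dense associative memory with a strong cue:}
We prove Proposition~\ref{strong} by a uniform bound on the crosstalk, following the approach of Refs.~\cite{newman,komlos}. In this part $\eta=N^{-1/3}$, $t_0=2/\varepsilon$ and $m^\mu=\ip{\xi^\mu}s$. An update of site $i$ produces a spin of mean $\tanh(\beta h_i)$, where
\[
h_i=\sum_\mu\xi_i^\mu\,\psi\big(m^\mu-\xi_i^\mu s_i/N\big),\qquad
\psi(y)=\frac N{2\,k!}\Big[\big(y+\tfrac1N\big)^k-\big(y-\tfrac1N\big)^k\Big].
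\]

First we show that no other pattern acquires a large overlap. With probability tending to one there are at most $2Nt_0$ updates before $t_0$, and we condition on such a sequence of update times and sites. Fix $\mu\ge2$. While $|m^\mu|\le\eta$, deleting pattern $\mu$ changes each update probability by a factor $e^{O(\beta\eta^{k-1})}$. The product of these factors tends to one. After the deletion the trajectory is independent of $\xi^\mu$. So $|m^\mu|$ exceeds $\eta$ before $t_0$ with probability $O(Ne^{-N\eta^2/2})$, and the sum of this bound over $\mu$ tends to zero.

Next let $z_i(s)$ be the part of $h_i$ coming from $\mu\ge2$, with $\psi$ set to zero outside $[-2\eta,2\eta]$. For fixed $s,s'\in\Omega$ write $\sum_is_i'z_i(s)=\sum_{\mu\ge2}Y_\mu$. The $Y_\mu$ are independent. They are centered, because the argument of $\psi$ does not involve $\xi_i^\mu$, and they satisfy $|Y_\mu|\le CN\eta^{k-1}=o(1)$. On the event $|m^\mu|\le\eta$,
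\[
Y_\mu=N\psi(m^\mu)\ip{s'}{\xi^\mu}+O\big((|m^\mu|+2/N)^{k-2}\big).
\]
The complement has probability at most $2e^{-N\eta^2/2}$, so $\E Y_\mu^2\le CN^{2-k}$. Bernstein's inequality gives $\sum_\mu Y_\mu\le C\sqrt\alpha N$, except with probability $e^{-2N}$. A union bound over the $4^N$ pairs $(s,s')$ shows that, with probability tending to one, $N^{-1}\sum_i|z_i(s)|\le C\sqrt\alpha$ for all $s$.

Suppose now that $m\ge m_0/2$ and that $|m^\mu|\le\eta$ for all $\mu\ge2$. The target contributes at least $\lambda=m_0^{k-1}/C$ to $\xi_ih_i$. The fraction of sites with $|z_i|>\lambda/2$ is at most $2C\sqrt\alpha/\lambda$. At every other site $\tanh(\beta\xi_ih_i)\ge1-2/(\beta\lambda)$. If $C_k$ is large enough, the drift of $m$ therefore satisfies
\[
\frac1N\sum_i\tanh(\beta\xi_ih_i)-m\ge1-m-\frac\varepsilon2 .
\]
The martingale part of $m(t)$ has variance $O(1/N)$ on $[0,t_0]$, and $m(0)=m_0+o(1)$ in probability. Hence, with probability tending to one, $m(t)\ge m_0-o(1)+\varepsilon t/2$ for $t\le t_0$ until $m$ reaches $1-\varepsilon$. The right side exceeds one at $t_0$, so that level is reached earlier. \qed

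\medskip
{\it Discussion:}
For $k\ge6$ our results confirm the prediction of Ref.~\cite{source} that a basin around $m=0$ is present at every load. They also show that thermal noise does not release a sufficiently weak cue from it on stretched-exponential time scales. For small $\alpha$ and any fixed $\beta\ge\alpha^{-1/2}$, the weakest cue that is retrieved to a given accuracy lies between constant multiples of $\alpha^{1/(2k-10)}$ and $\alpha^{1/(2k-2)}$. The exponent $1/(2k-4)$ implied by Eq.~\eqref{erf} lies between these two, and the three exponents have ratios tending to one as $k$ grows. Our lower bound on the width stays fixed as the temperature is lowered, whereas the corresponding basin for few patterns disappears \cite{rooke}. At low temperature the basin is thus a consequence of the crosstalk.

Several cases remain open. We have not treated $k=3,4,5$. The expansion of the target must reach order $d\ge3$ for Lemma~\ref{stab} to absorb the remainder, and we need $k-d\ge3$ for the cost $\rho$ of the decoys to be smaller than $m_0^2$. The temperature may decrease as a power of $N$ when $k>6$, but exactly zero temperature is not covered. We have not determined the sharp exponent of the basin width, nor shown that the confinement lasts for a fully exponential time. Finally, Lemma~\ref{stab} relies on detailed balance within each stage. The theorem therefore leaves open whether noise that breaks detailed balance, or averaging of the trajectory over time as used for tensor PCA \cite{das,khoury}, can recover a pattern from such cues.

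\end{document}
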